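# How long a trajectory does the extremal index require? Sharp bounds for regeneration-based estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a positive recurrent Markov chain with a known atom, Bertail and Clémençon estimate the extremal index at a level exceeded about once in $n$ cycles. They assume a square integrable return time and a trajectory of length $N\gg n^2$. We show that, in the minimax sense, no estimator can lower this exponent. Under a bound on the $\kappa$-th moment of the return time, the critical length is $n^{\kappa/(\kappa-1)}$. Under a bound on an exponential moment it is $n\log n$. Under positive recurrence alone, no estimator is consistent for all chains. For stochastically monotone chains on the half line, with an atom at $0$ and a positive extremal index, $N\gg n$ suffices without any further moment assumption. The asymptotic relative variance is then at most $3/k$, where $k$ is the expected number of clusters, and for the index at a given level no estimator improves the constant $3$ over all such chains. The main tool is a comparison theorem: the Green kernel of a monotone chain is dominated by a kernel of birth-and-death form, built from the stationary law and the law of the cycle maximum. Minimax rates under a second order condition follow.

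## 1 Introduction

### 1.1 On counting clusters along regeneration cycles

High values of a Markov chain tend to come in clusters, and the extremal index $\theta$ is the reciprocal of the limiting mean cluster size. When the chain has an atom, a cluster may be defined as the set of exceedances within one regeneration cycle (see [16]). This led Bertail and Clémençon ([3], § 1.8) to estimate $\theta$ by the number of cycles that exceed a level, divided by the total number of exceedances. The method was carried over to pseudo-regeneration cycles in [4].

For a level typical of the maximum of $n$ observations, consistency is asserted in [3] when the return time has a second moment and $N/n^2\to\infty$. This requirement looks wasteful, since the number of observed clusters tends to infinity as soon as $N/n\to\infty$. The present article determines how far it can be relaxed.

For general chains it can hardly be relaxed at all. We find the order of the minimax error, for all $n$ and $N$, under polynomial and exponential moment bounds. The estimator of [3] attains it, and under a second moment the critical length is $n^2$. The obstacle is that very rare, very long clusters may carry a fixed share of the exceedances. Smith [17] used this mechanism to show that a limiting cluster size distribution need not have mean $1/\theta$. Our examples are quantitative versions of his, combined with two-point arguments familiar from heavy-tailed mean estimation (cf. [6], [19]).

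We then prove that this obstacle cannot occur for a stochastically monotone chain with $\theta>0$. The class includes many of the queuing and storage models that motivate the regenerative method. Cluster sizes then have exponential tails, with constants that depend asymptotically on $\theta$ only. This follows from a comparison of Green kernels (Theorem 4), which requires no reversibility, drift condition or regular variation.

Central limit theorems for other estimators of $\theta$ are usually proved by *assuming* moment bounds on cluster sizes (see [9], [14], [2]). For regularly varying functions of Markov chains, such bounds can be derived from a drift condition adapted to the tail (see [10]). A link between $\theta>0$ and geometric ergodicity was brought out in [15], under conditions on the tail behaviour of the kernel. Minimax rates for the *tail* index of i.i.d. data go back to [8]. We know of no earlier minimax result for the extremal index under return time conditions.

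Theorem 4 is in the spirit of Talenti's comparison for elliptic equations [18]. Its consequence for return times extends to monotone chains one half of Muckenhoupt's criterion [13], as applied to birth-and-death chains in [12].

### 1.2 Outline

Section 2 sets out the notation and a deviation bound. Section 3 treats general atomic chains. Section 4 is devoted to monotone chains and ends with an example showing that the constants are sharp. Minimax rates with a data-driven level are derived in Section 5. Some remarks are collected in Section 6.

## 2 Theoretical background

### 2.1 Notation and definitions

Let $X=(X_i)_{i\ge0}$ be a Markov chain with kernel $\Pi$ and a known atom $A$. We suppose that $\tau=\inf\{i\ge1:X_i\in A\}$ is a.s. finite from every starting point, and that $\alpha=\mathbb E_A\tau<\infty$. For a real measurable function $f$, set
$$\zeta=\max_{1\le i\le\tau}f(X_i),\qquad S(u)=\sum_{i=1}^{\tau}\mathbb I\{f(X_i)>u\},\qquad q(u)=\mathbb P_A(\zeta>u).$$
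We assume throughout that $q(u)>0$ for all $u$. The *index at level $u$* is
$$\theta(u)=\frac{q(u)}{\mathbb E_AS(u)}\in(0,1].$$
As in [16] and [3], the *extremal index* is $\theta=\lim_{u\to\infty}\theta(u)$. Whenever we speak of $\theta$, the existence of this limit is an assumption.

The successive visits to $A$, including time $0$ if $X_0\in A$, cut the path into an initial segment and i.i.d. cycles. Let $l$ be the number of cycles completed by time $N$, and $K_N(u)$ the number of these whose maximum exceeds $u$. Let $R_N(u)=\sum_{i=1}^N\mathbb I\{f(X_i)>u\}$. The estimator of [3] is
$$\widehat\theta_N(u)=K_N(u)/R_N(u),\qquad\text{with }0/0=0 .$$

Put $J=\mathbb I\{\zeta>u\}$ and $V=\theta(u)S(u)$. Both have mean $q=q(u)$, and $V\le\tau$. A subscript $j$ refers to the $j$-th cycle. If $R^0$ is the contribution of the initial segment to $R_N(u)$, then
$$K_N(u)=\sum_{j\le l}J_j,\qquad \sum_{j\le l}V_j\le\theta(u)\big(R_N(u)-R^0\big)\le\sum_{j\le (l+1)\wedge N}V_j. \tag{1}$$

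### 2.2 Classes of chains

Monotonicity (cf. [5]) is needed only away from the atom.

**(SM)** The state space is a Borel set $E\subset[0,\infty)$, $A=\{0\}$ and $f(x)=x$. For every $z\ge0$, the map $y\mapsto\Pi(y,(z,\infty))$ is nondecreasing on $E^+=E\setminus\{0\}$.

The modulated random walk $X_{i+1}=(X_i+W_i)_+$ of [3], Example 2, satisfies (SM) when the conditional law of $X_i+W_i$ increases stochastically with $X_i$. This covers the waiting times of the GI/G/1 queue.

Fix $M\ge32$ and write $\kappa'=\kappa/(\kappa-1)$. To each class below, and each real $n\ge3$, we attach a critical length $n_*$ and an exponent $\beta$.

| Class | Conditions | $n_*$ | $\beta$ |
|---|---|---|---|
| $\mathcal P_\kappa$, $1<\kappa<\infty$ | $\mathbb E_A\tau^\kappa\le M^\kappa$ | $n^{\kappa'}$ | $\min(1/2,1/\kappa')$ |
| $\mathcal P_\infty$ | $\mathbb E_Ae^{\tau/M}\le2$ | $n\log n$ | $1/2$ |
| $\mathcal P_{\rm mon}$ | (SM), $\alpha\le M$, $\inf_{x\ge0}\theta(x)\ge1/M$ | $n$ | $1/2$ |

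We set
$$\psi=\psi(n,N)=\min\{1,(n_*/N)^\beta\}.$$
A variable is said to be $O_P(\psi)$ *uniformly* if the probability that its modulus exceeds $t\psi$ tends to $0$ as $t\to\infty$, uniformly in the chain, the level and $N$.

### 2.3 A deviation bound

**Lemma 1.** *Let $X_0\in A$, $\alpha\le M$ and $1<p\le2$. Put $w=(N\,\mathbb E_AV^p)^{1/p}/(Nq)$. Then, uniformly,*
$$\frac{K_N(u)}{(l+1)q}=1+O_P(w),\qquad\frac{\theta(u)R_N(u)}{(l+1)q}=1+O_P(w), \tag{2}$$
*and $\widehat\theta_N(u)-\theta(u)=O_P(w\wedge1)$.*

*Proof.* The von Bahr–Esseen inequality [1] states that $\mathbb E|\sum\xi_j|^p\le2\sum\mathbb E|\xi_j|^p$ for independent centred variables. Together with Doob's inequality, it gives
$$\mathbb P_A\Big(\max_{i\le N}\Big|\sum_{j\le i}(V_j-q)\Big|>tNqw\Big)\le 8t^{-p}.$$
Since $\mathbb E_A(V\mid J=1)=1$, Jensen's inequality gives $\mathbb E_AJ^p\le\mathbb E_AV^p$. The same bound therefore holds for the $J_j$'s.

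Markov's inequality, applied to the total length of the first $\lfloor\delta N/M\rfloor$ cycles, yields $\mathbb P_A(l+1\le\delta N/M)\le\delta$. As $q\le Nqw$, (2) follows from (1).

Suppose that both ratios in (2) are within $Cw$ of $1$. If $Cw\le1/2$, then $|\widehat\theta_N(u)-\theta(u)|\le4Cw$. If $Cw>1/2$, the same holds because this error never exceeds $1$. ∎

## 3 General atomic chains

### 3.1 Plateau chains

Our examples have a common form. Let $Z$ satisfy $\mathbb P(Z>x)=1/x$ for $x\ge1$. Let $D\ge1$ be an integer variable with finite mean, whose law may depend on $Z$. From the atom $0$, the chain jumps to a fresh copy of $(Z,D)$. It then moves deterministically:
$$(z,d)\to(z,d-1)\to\dots\to(z,1)\to0.$$
We set $f(z,d)=z$ and $f(0)=0$. Then $\tau=D+1$, $\zeta=Z$, and
$$\theta(x)=1/\mathbb E(D\mid Z>x),\qquad x\ge0. \tag{3}$$
A trajectory of length $N$ started at $0$ is a function of the first $N$ copies of $(Z,D)$. Below, $D_0$ is uniform on $\{1,2\}$ and independent of all other variables.

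### 3.2 The minimax error

**Theorem 1.** *Let $1<\kappa\le\infty$, $n\ge3$, $N\ge1$ and $X_0\in A$.*

*(a) Uniformly over chains in $\mathcal P_\kappa$ and levels with $q(u)=1/n$,*
$$\widehat\theta_N(u)-\theta(u)=O_P(\psi).$$

*(b) There are a level $u$ and two chains in $\mathcal P_\kappa$, with laws $\mathbb P^{(0)},\mathbb P^{(1)}$ and extremal indices $\theta_0,\theta_1$, such that $q(u)=1/n$ and $\theta(x)=\theta_j$ for all $x\ge u$ under $\mathbb P^{(j)}$, and such that every estimator $T=T(X_0,\dots,X_N)$ satisfies*
$$\max_{j=0,1}\mathbb P^{(j)}\big(|T-\theta_j|\ge\psi/18\big)\ge1/4 .$$

Uniformly consistent estimation of $\theta(u)$ is thus possible if and only if $N/n_*\to\infty$. The lower bound is not caused by bias, since in (b) the index has already reached its limit at level $u$.

*Proof.* (a) By Lemma 1, it suffices to show that $w\le C(n_*/N)^\beta$.

If $\kappa\le2$, take $p=\kappa$. Then $w\le MnN^{1/\kappa-1}=M(n_*/N)^{1/\kappa'}$.

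If $2<\kappa<\infty$, take $p=2$. Hölder's inequality gives
$$\mathbb E_AV^2\le(\mathbb E_AV)^{\frac{\kappa-2}{\kappa-1}}(\mathbb E_AV^\kappa)^{\frac1{\kappa-1}}\le M^{\kappa'}q^{2-\kappa'},$$
so that $w^2\le M^{\kappa'}n_*/N$.

If $\kappa=\infty$, take $p=2$ and $c=2M\log n$. Since $\tau^2\le8M^2e^{\tau/(2M)}$,
$$\mathbb E_AV^2\le cq+\mathbb E_A(\tau^2;\tau>c)\le(2M\log n+16M^2)/n .$$
Hence $w^2\le Cn\log n/N$.

(b) Take $u=n$. Given $b\in\{0,1\}$ and an integer $L\ge4$, let $\mathbb P^{(j)}$ be the law of the plateau chain with
$$D=D_0+b\ \text{ on }\{Z\le n\},\qquad D=D_0+L\xi\ \text{ on }\{Z>n\}.$$
Here $\xi$ is an independent Bernoulli variable with mean $(b+j\psi)/L$. By (3), $\theta_j=(3/2+b+j\psi)^{-1}$, and so
$$\psi/9\le\theta_0-\theta_1\le\psi. \tag{4}$$
We have $\tau\le4$, except on $\{Z>n,\xi=1\}$, where $\tau\le L+3\le2L$.

*Case $\kappa<2$.* Take $b=0$ and $L=4\lceil(n/\psi)^{1/(\kappa-1)}\rceil$. For both chains,
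$$\mathbb E_A\tau^\kappa\le4^\kappa+2^\kappa\psi L^{\kappa-1}/n\le4^\kappa+2^\kappa8^{\kappa-1}\le32^\kappa .$$
By coupling, the total variation distance between the two trajectory laws is at most
$$\frac{N\psi}{nL}\le\frac{N\psi^{\kappa'}}{4n_*}\le\frac14 .$$

*Case $\kappa\ge2$.* Take $b=1$ and $L=4\lceil n_*/n\rceil$. For finite $\kappa$,
$$\mathbb E_A\tau^\kappa\le4^\kappa+2^{\kappa+1}8^{\kappa-1}\le32^\kappa.$$
For $\kappa=\infty$,
$$\mathbb E_Ae^{\tau/32}\le e^{1/8}+(2n)^{-1}e^{(4\log n+7)/32}\le2 .$$
The Kullback divergence of the second law of $(Z,D)$ from the first is at most the $\chi^2$ divergence, which equals
$$\frac1n\cdot\frac{(\psi/L)^2}{L^{-1}(1-L^{-1})}\le\frac{4\psi^2}{3nL}\le\frac1{3N}.$$
By Pinsker's inequality, the trajectory laws are within $\sqrt{1/6}$ in total variation.

In both cases the distance is less than $1/2$. By (4), the events $\{|T-\theta_j|<\psi/18\}$, $j=0,1$, are disjoint. Their probabilities under the respective laws therefore sum to at most $3/2$, which proves (b). ∎

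*Remark 1.* The numerator of $\widehat\theta_N$ has small relative error as soon as $Nq\to\infty$, since $\mathrm{Var}(J)\le q$. The extra factor $n_*/n$ is entirely the cost of estimating the mean number of exceedances.

### 3.3 Consistency for a fixed chain

The chains in Theorem 1(b) vary with $n$, whereas the statement in [3] concerns a fixed chain. The optimal form of that statement is the following.

**Theorem 2.** *Let $1<\kappa<\infty$ and let $(N_n)$ be positive integers. The following are equivalent.*

*(i) $\liminf_n N_n/n^{\kappa/(\kappa-1)}>0$.*

*(ii) For every chain with $\mathbb E_A\tau^\kappa<\infty$ and extremal index $\theta$, every initial law, and all levels with $nq(u_n)\to\eta\in(0,\infty)$, we have $\widehat\theta_{N_n}(u_n)\to\theta$ in probability.*

*If (i) fails, then (ii) fails for a single chain with $\theta>0$, whatever its initial law.*

*Proof.* Assume (i), and put $N=N_n$ and $k=Nq(u_n)$. Then $k\to\infty$ and $N=O(k^\kappa)$. For $\delta>0$,
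$$N\mathbb E_A(V;V>\delta k)\le N(\delta k)^{1-\kappa}\mathbb E_A(\tau^\kappa;\tau>\delta k)=o(k),$$
$$N\mathbb E_A(V^2;V\le\delta k)\le\delta k^2 .$$
Apply Markov's inequality to the part of $V$ above $\delta k$, and Kolmogorov's inequality to the rest. Letting $\delta\downarrow0$, we get
$$\max_{i\le N}\Big|\sum_{j\le i}(V_j-q)\Big|=o_P(k).$$
The same holds for the $J_j$'s. Moreover $l/N\to1/\alpha$ a.s. and $R^0=O_P(1)$. Hence (1) gives $\widehat\theta_N(u_n)/\theta(u_n)\to1$ in probability, and (ii) follows.

Suppose now that (i) fails. Choose integers $n_j$ with $n_{j+1}\ge2n_j$ and
$$2^{j/(\kappa-1)}N_{n_j}/n_j^{\kappa'}\to0.$$
The integers $L_j=\lceil(2^{-j}n_j)^{1/(\kappa-1)}\rceil$ are nondecreasing. Consider the plateau chain with $D=D_0+4$ on $\{Z\le n_1\}$ and
$$D=D_0+4L_j\xi_j\quad\text{on }\{n_j<Z\le n_{j+1}\},$$
where $\xi_j$ is an independent Bernoulli variable with mean $1/L_j$. By (3), $\theta(x)=2/11$ for all $x\ge0$. Also $\mathbb E_A\tau^\kappa<\infty$, because $\sum_jL_j^{\kappa-1}/n_j<\infty$.

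Take $u_n=n$. The probability that one of the first $N_{n_j}$ cycles has $Z>n_j$ and $D>2$ is at most $N_{n_j}/(n_jL_j)$, which tends to $0$. So does the probability that the initial segment exceeds $n_j$. Outside these two events, $R_N\le2K_N+2$, and the estimate lies in $\{0\}\cup[1/4,1]$. It therefore does not converge to $2/11$. ∎

### 3.4 Positive recurrence alone

Under a moment condition, a short trajectory can be compensated for by lowering the level. Without one, no choice of level and no other method is consistent for all chains.

**Theorem 3.** *No sequence of estimators $T_N(X_0,\dots,X_N)$ converges to $\theta$ in $\mathbb P_A$-probability for every plateau chain with $\alpha\le7/2$ and a positive extremal index.*

*Proof.* Suppose that $(T_N)$ does. Given positive integers $L_1,L_2,\dots$, define chains $X^{(j)}$, $1\le j\le\infty$, as follows. For each integer $i\le j$, set $D=D_0+L_i\xi_i$ on $\{2^{i-1}<Z\le2^i\}$, where $\xi_i$ is an independent Bernoulli variable with mean $1/L_i$. Set $D=D_0$ on $\{Z>2^j\}$. All these chains have $\alpha\le7/2$. The extremal index is $2/3$ for finite $j$, and $2/5$ for $j=\infty$.

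Start with $L_1=1$ and $N_0=0$. Once $L_1,\dots,L_j$ are chosen, $X^{(j)}$ is determined. Pick $N_j>N_{j-1}$ such that, for this chain, $T_{N_j}>1/2$ with probability at least $3/4$. Then set $L_{j+1}=4N_j$.

The first $N_j$ cycles of $X^{(j)}$ and $X^{(\infty)}$ can be coupled to agree outside an event of probability at most $N_j/L_{j+1}=1/4$. For $X^{(\infty)}$ we thus have $\mathbb P_A(T_{N_j}>1/2)\ge1/2$ for every $j$. This contradicts convergence to $2/5$. ∎

## 4 Stochastically monotone chains

### 4.1 A comparison theorem

Assume (SM). For $y,z\in E^+$, define
$$G(y,dz)=\mathbb E_y\sum_{i=0}^{\tau-1}\mathbb I\{X_i\in dz\},\qquad m(dz)=\mathbb E_0\sum_{i=1}^{\tau-1}\mathbb I\{X_i\in dz\},\qquad s(z)=\frac1{\mathbb P_0(\zeta\ge z)}.$$
The measure $m$ is $\alpha$ times the stationary law restricted to $E^+$. For $u\ge0$ we have $m((u,\infty))=\mathbb E_0S(u)$.

**Theorem 4.** *Assume (SM) and $\alpha<\infty$. For every $y\in E^+$ and every nondecreasing $\varphi:E^+\to[0,\infty]$,*
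$$\int\varphi(z)\,G(y,dz)\le\int\varphi(z)\,s(y\wedge z)\,m(dz). \tag{5}$$
*Equality holds for birth-and-death chains on $\{0,1,2,\dots\}$.*

*Proof.* Call $U\subset E^+$ an *upper set* if it is empty or is the trace on $E^+$ of an open or closed half line unbounded to the right. Upper sets are totally ordered by inclusion.

*Step 1: consequences of monotonicity.* By (SM), the killed operator $\varphi\mapsto\Pi(\varphi\mathbb I_{E^+})$ preserves nonnegative nondecreasing functions on $E^+$. For an upper set $U$, define
$$p_U(z)=\mathbb P_z(X_i\in U\text{ for some }0\le i<\tau),$$
$$h_U(z)=\mathbb P_z(X_i\in U\text{ for some }1\le i<\tau).$$
The function $p_U$ is the increasing limit of the iterates of $\varphi\mapsto\max\{\mathbb I_U,\Pi(\varphi\mathbb I_{E^+})\}$ started from $0$. Also $h_U=\Pi(p_U\mathbb I_{E^+})$. Both functions are therefore nondecreasing.

Likewise $z\mapsto\mathbb E_z\tau$ is nondecreasing on $E^+$. The strong Markov property at the first entrance into $[y,\infty)$ then gives
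$$\alpha\ge\frac{\mathbb E_y\tau}{s(y)},\qquad \mathbb P_0(\zeta\in U)\ge \frac{p_U(y)}{s(y)}. \tag{6}$$
In particular,
$$\Delta(dz)=G(y,dz)-s(y\wedge z)\,m(dz)$$
is a finite signed measure. The sets $\{\varphi>t\}$ are upper sets, so it suffices to prove that $\Delta(U)\le0$ for every upper set $U$.

*Step 2: last exit from $U$.* Let $U$ be a nonempty upper set. Decomposing according to the last visit to $U$ before $\tau$, we obtain
$$\int_U(1-h_U(z))\,G(y,dz)=p_U(y),\qquad\int_U(1-h_U)\,dm=\mathbb P_0(\zeta\in U).$$
For every $z\in U$,
$$s(y\wedge z)\,\mathbb P_0(\zeta\in U)\ge p_U(y).$$
Indeed, if $y\in U$, then $y\wedge z\in U$ and the left side is at least $1$. If $y\notin U$, then $y\wedge z=y$ and (6) applies. Consequently
$$\int_U(1-h_U)\,d\Delta\le0. \tag{7}$$

*Step 3: a maximum principle.* Suppose that $d=\sup_U\Delta(U)>0$. Every sequence of upper sets has a monotone subsequence, so the supremum is attained. The intersection $U$ of all maximizers is the limit of a decreasing sequence of maximizers, and is therefore itself a maximizer. Thus $\Delta(U)=d$, while $\Delta(U')<d$ for every upper set $U'\subsetneq U$.

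By Fubini's theorem,
$$\int_U(1-h_U)\,d\Delta=\int_0^1\big[d-\Delta(U\cap\{h_U>t\})\big]\,dt .$$
Each $U\cap\{h_U>t\}$ is an upper set, so the integrand is nonnegative. It is positive for $t>\inf_Uh_U$. Finally, $\inf_Uh_U<1$, for otherwise a chain started in $U$ would visit $U$ infinitely often before $\tau$. The integral is therefore positive, which contradicts (7). This proves (5).

*Step 4: equality.* A birth-and-death chain cannot skip a state. Hence $m(\{z\})=\mathbb P_0(\zeta\ge y)\,G(y,\{z\})$ for $y\le z$, and $G(y,\{z\})=G(z,\{z\})$ for $y>z$. In both cases $G(y,\{z\})=s(y\wedge z)\,m(\{z\})$. ∎

### 4.2 Moments of the cluster size

Write $\theta_*(u)=\inf_{x\ge u}\theta(x)$. The squared coefficient of variation of the cluster size is
$$v(u)=\theta(u)^2\,\mathbb E_0\big(S(u)^2\mid\zeta>u\big)-1.$$

**Proposition 1.** *Assume (SM), and let $u\ge0$ satisfy $\theta_*=\theta_*(u)>0$. Then*
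$$v(u)\le\frac{4\theta(u)}{\theta_*}-1-\theta(u), \tag{8}$$
*and, for $0\le t<\theta_*/4$,*
$$\mathbb E_0\big(e^{tS(u)}\mid\zeta>u\big)\le1+\frac t{\theta_*-4t}. \tag{9}$$

*Proof.* Let $U=E\cap(u,\infty)$ and $S=S(u)$. Define
$$G_U\varphi(y)=\mathbb I_U(y)\int_U\varphi(z)\,G(y,dz).$$
Counting the weakly increasing $j$-tuples of exceedance times in a cycle, the Markov property gives
$$b_j:=\mathbb E_0\binom{S+j-1}{j}=\int_U G_U^{\,j-1}\mathbb I_U\,dm,\qquad j\ge1 .$$
The operator $G_U$ preserves nonnegative nondecreasing functions. Repeated use of (5) therefore yields
$$b_j\le\int_{U^j}\prod_{i=1}^{j-1}s(z_i\wedge z_{i+1})\;m(dz_1)\cdots m(dz_j).$$

For $z\in U$, letting $x\uparrow z$ in $q(x)\ge\theta_*\,m((x,\infty))$ shows that
$$s(z)\le\frac1{\theta_*\,m([z,\infty))}.$$
Represent the restriction of $m$ to $U$ as the image of Lebesgue measure on $(0,m(U))$ under a nonincreasing map $Q$. Then $m([Q(a),\infty))\ge a$, and so
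$$b_j\le\theta_*^{1-j}\langle1,H^{j-1}1\rangle ,$$
where $H$ is the operator on $L^2(0,m(U))$ with kernel $1/\max(a,a')$.

Direct integration gives $\langle1,H1\rangle=2m(U)$. Hence
$$\mathbb E_0S^2=2b_2-m(U)\le(4/\theta_*-1)\,m(U),$$
which is (8).

The operator $H$ is the sum of Hardy's averaging operator and its adjoint, each of norm at most $2$. Therefore $b_j\le(4/\theta_*)^{j-1}m(U)$, and
$$\mathbb E_0e^{tS}-1\le\mathbb E_0(1-t)^{-S}-1=\sum_{j\ge1}b_jt^j\le\frac{t\,m(U)}{1-4t/\theta_*}.$$
Since $m(U)\le q(u)/\theta_*$, (9) follows. ∎

*Remark 2.* Suppose that $\liminf_{x\to\infty}\theta(x)>0$. Then $\theta_*(0)>0$, because $\theta(x)\ge q(x_0)/\alpha$ for $x\le x_0$. So the chain belongs to $\mathcal P_{\rm mon}$ for some $M$. As $S(0)=\tau-1$, (9) shows that $\tau$ has an exponential moment. By Theorem 15.0.1 in [11], *an aperiodic positive recurrent chain that satisfies (SM) and has a positive extremal index is geometrically ergodic.*

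By (9), the cluster sizes of such a chain are also uniformly integrable. Every limiting cluster size distribution thus has mean $1/\theta$, and the phenomenon of [17] is excluded.

### 4.3 A linear trajectory length

**Theorem 5.** *(a) Both parts of Theorem 1 hold for the class $\mathcal P_{\rm mon}$, with $\psi=\min\{1,\sqrt{n/N}\}$.*

*(b) Consider a fixed chain satisfying (SM) and $\liminf_{x\to\infty}\theta(x)>0$, with any initial law. Let $u=u_N\ge0$ be such that $k=Nq(u)/\alpha\to\infty$. Then $v(u_N)$ is bounded, and along every subsequence on which it converges to some $v$,*
$$\sqrt k\,\Big(\frac{\widehat\theta_N(u)}{\theta(u)}-1\Big)\Rightarrow\mathcal N(0,v).$$
*If moreover $u_N\to\infty$ and the chain has extremal index $\theta$, then $v\le3-\theta$.*

*Proof.* (a) By (8), $\mathbb E_0V^2=q\,(1+v(u))\le4Mq$. Lemma 1 with $p=2$ gives the upper bound.

For the lower bound, let the chain jump from $0$ to a copy of $Z$. At each later step it returns to $0$ with probability $\pi(Z)$, and otherwise stays where it is. Under $\mathbb P^{(j)}$, take
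$$\pi(z)=\tfrac12-\tfrac{j\psi}8\,\mathbb I\{z>n\}.$$
Since $\pi$ is nonincreasing and at least $3/8$, both chains belong to $\mathcal P_{\rm mon}$. Formula (3) holds with $D$ the geometric holding time. Hence $\theta_j=1/2-j\psi/8$, and (4) holds.

The Kullback divergence of a geometric law with parameter $a$ from the one with parameter $1/2$ is at most $4(a-1/2)^2/a$. For $N$ cycles the divergence is thus at most $N\psi^2/(6n)\le1/6$. We conclude as in Theorem 1.

(b) Let $Y=J-V$. Then $\mathbb E_0Y=0$ and $\mathbb E_0Y^2=q\,v(u)$. By Remark 2 and (9),
$$\mathbb E_0Y^4\le\mathbb E_0S(u)^4\le Cq,$$
with $C$ independent of $u$. Along the subsequence, Lyapunov's theorem gives
$$k^{-1/2}\sum_{j\le N/\alpha}Y_j\Rightarrow\mathcal N(0,v).$$

By Kolmogorov's inequality, moving the upper limit of this sum by at most $\delta N$ changes it by $O_P(\sqrt{\delta k})$, uniformly over such moves. Since $l/N\to1/\alpha$ a.s., the upper limit may be replaced by $l$.

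The initial segment contributes $O_P(1)$ to $R_N(u)$. The unfinished cycle contributes at most $\max_{j\le N}S_j(u)=O_P(k^{1/4})$. Hence
$$k^{-1/2}\big(K_N(u)-\theta(u)R_N(u)\big)\Rightarrow\mathcal N(0,v).$$
Also $K_N(u)/k\to1$ in probability, and therefore $\theta(u)R_N(u)/k\to1$. The limit law follows by division. The assertions about $v$ follow from (8). ∎

*Remark 3.* Suppose that $\theta>0$, $u_N\to\infty$ and $k\to\infty$. Let $z$ be the standard normal quantile of order $1-\gamma/2$. Then the interval with endpoints
$$\widehat\theta_N(u)\Big(1\pm z\sqrt{3/K_N(u)}\Big)$$
has asymptotic coverage at least $1-\gamma$ for $\theta(u)$, for every chain satisfying (SM). No variance estimate is needed.

### 4.4 An example: the constants are sharp

Fix $n\ge3$ and $0<\lambda<1$, and put $\delta=1-\lambda$. For $t$ near $0$, set
$$a_t=\tfrac\lambda4(1-\delta t),\qquad b_t=\tfrac14(1+\delta t),\qquad c_t=\tfrac\delta4(1+t).$$
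Consider the single-server queue on $\{0,1,2,\dots\}$ with transitions
$$\Pi_t(0,1)=1/n,\qquad\Pi_t(1,0)=c_t,$$
$$\Pi_t(z,z+1)=a_t\ \ (z\ge1),\qquad\Pi_t(z,z-1)=b_t\ \ (z\ge2),$$
the remaining mass being on the diagonal. These chains satisfy (SM), and $q(0)=1/n$. Write $\theta_t(x)$ for their indices, and $\mathbb E^{(t)}$ for the expectation starting from $0$.

**Proposition 2.** *(a) At $t=0$ we have $\theta_0(x)=\theta:=\delta^2/4$ and $v(x)=1+2\lambda-\theta$ for all $x\ge0$. As $t\to0$, $\theta_t(x)\to\theta$ uniformly in $x\ge0$.*

*(b) At $t=0$ and for $x\ge1$, $\mathbb E_0e^{rS(x)}=\infty$ whenever $r>-\log\big(1-\theta/(1+\sqrt\lambda)^2\big)$.*

*(c) Let $k=N/(n\alpha)$, with $\alpha$ computed at $t=0$. For all estimators $T_N$,*
$$\lim_{C\to\infty}\liminf_{N\to\infty}\sup_{|t|\le C/\sqrt k}k\,\mathbb E^{(t)}\Big(\frac{T_N}{\theta_t(0)}-1\Big)^2\ge\frac{(1+2\lambda)^2}{1+2\lambda+\delta^2}.$$

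Let $\lambda\uparrow1$. Parts (a) and (b) show that neither the factor $4$ in (8) nor the fraction $1/4$ in the range of (9) can be improved. The bound in (c) tends to $3$. So the worst-case variance constant $3$ for the index at a given level cannot be lowered by changing the estimator.

*Proof.* (a) Put $\lambda_t=a_t/b_t$. Detailed balance and the gambler's ruin formula give, for integers $z\ge1$,
$$m(\{z\})=\frac{\lambda_t^{z-1}}{nc_t},\qquad s(z)=n\Big(1+\frac{c_t}{b_t-a_t}\big(\lambda_t^{1-z}-1\big)\Big).$$
Hence $\theta_t(0)=(1-\lambda_t)c_t$, and
$$\frac{\theta_t(0)}{\theta_t(z-1)}=\lambda_t^{z-1}+\frac{c_t}{b_t-a_t}\big(1-\lambda_t^{z-1}\big).$$
Since $c_0=b_0-a_0$, the assertions on $\theta_t(x)$ follow.

At $t=0$, let $U=\{z>x\}$. The equality case of Theorem 4 gives
$$\mathbb E_0\binom{S(x)+1}2=\sum_{z\in U}s(z)\,m(\{z\})\big[m([z,\infty))+m([z+1,\infty))\big]=\frac{1+\lambda}\theta\,m(U).$$
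Thus $v(x)=1+2\lambda-\theta$.

(b) Write $a=a_0$ and $b=b_0$. Given $\zeta>x$, the variable $S(x)$ is at least the time needed to descend one step from a state $z\ge2$. The generating function $g$ of that time satisfies, wherever it is finite,
$$g(y)=y\big(b+(1-a-b)g(y)+ag(y)^2\big).$$
For a positive solution, $b/g+ag\ge2\sqrt{ab}$ implies $1/y\ge1-(\sqrt b-\sqrt a)^2$. Since $(\sqrt b-\sqrt a)^2=\theta/(1+\sqrt\lambda)^2$, (b) follows.

(c) The log-likelihood ratio is a linear combination, with coefficients smooth in $t$, of six transition counts. These count the upward, downward and null steps from state $1$ and from the states $z\ge2$. A Taylor expansion, the ergodic theorem and the martingale central limit theorem give local asymptotic normality at $t=0$, with information $kI$. Here $I$ is the expected information in a cycle that leaves $0$.

Such a cycle spends on average $4/\delta$ steps at state $1$, and $4\lambda/\delta^2$ steps above it. Summing $(\partial_t\Pi_t)^2/\Pi_t$ over the possible moves gives
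$$I=\frac4\delta\Big(\frac{\lambda\delta^2}4+\frac\delta4+\frac{\delta^4}{12}\Big)+\frac{4\lambda}{\delta^2}\Big(\frac{(1+\lambda)\delta^2}4+\frac{\delta^4}{4(3-\lambda)}\Big)\le1+2\lambda+\delta^2 .$$
Moreover $\partial_t\log\theta_t(0)=1+2\lambda$ at $t=0$.

By Hájek's theorem [7], in a locally asymptotically normal family with information $kI$, the local asymptotic minimax value of $k$ times the quadratic risk for a differentiable parameter $\phi(t)$ is at least $\phi'(0)^2/I$. Taking $\phi(t)=\theta_t(0)$ proves (c). ∎

## 5 Minimax rates under a second order condition

We now let the statistician choose the level. As for the tail index in [8], a rate requires some control of the bias. For $\rho>0$, consider the following condition.

**$\mathcal S(\rho)$:** The function $q$ takes every value in $(0,1/M]$, and $|\theta(x)-\theta|\le Mq(x)^\rho$ for all $x$.

**Theorem 6.** *Let $X_0\in A$. Over the chains of each class that satisfy $\mathcal S(\rho)$, the minimax rate $r_N$ for estimating $\theta$ is as follows.*

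| Class | $r_N$ |
|---|---|
| $\mathcal P_\kappa$, $1<\kappa\le2$ | $N^{-\rho/(\kappa'(\rho+1))}$ |
| $\mathcal P_\kappa$, $2\le\kappa<\infty$ | $N^{-\rho/(2\rho+\kappa')}$ |
| $\mathcal P_\infty$ | $(\log N/N)^{\rho/(2\rho+1)}$ |
| $\mathcal P_{\rm mon}$ | $N^{-\rho/(2\rho+1)}$ |

*Precisely, there is a level $\widehat u$, depending only on the data, the class and $\rho$, such that $\widehat\theta_N(\widehat u)-\theta=O_P(r_N)$ uniformly. Conversely, for some $c>0$ and all large $N$, every estimator errs by at least $cr_N$, with probability at least $1/4$, for one of these chains.*

*Proof.* For large $N$, define $n$ by $n^{-\rho}=(n_*/N)^\beta$. Then $\psi=n^{-\rho}$ is of order $r_N$.

For the lower bound, use the pairs of chains constructed in Theorems 1 and 5. Under $\mathbb P^{(0)}$, $\theta(x)$ is constant on $[0,\infty)$. Under $\mathbb P^{(1)}$, it equals $\theta_1$ for $x\ge n$ and lies between $\theta_1$ and $\theta_0$ for $0\le x<n$. In the latter range, (4) gives
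$$|\theta(x)-\theta_1|\le n^{-\rho}\le q(x)^\rho.$$
For $x<0$ we have $q(x)=1$, and there is nothing to check. Both chains thus satisfy $\mathcal S(\rho)$, and the lower bound follows.

For the upper bound, set
$$\widehat u=\inf\{u:K_N(u)\le(l+1)/n\}.$$
Fix $\gamma>0$. By Lemma 1 and the bounds on $w$ proved above, there is a constant $C$ with the following property. At any level with $nq(u)\in[1/2,2]$, both ratios in (2) are within $C\psi$ of $1$, with probability at least $1-\gamma$.

For large $N$, choose $u_-<u_+$ with $nq(u_-)=1+3C\psi$ and $nq(u_+)=1-3C\psi$. With probability at least $1-2\gamma$, the property holds at both levels. On this event $K_N(u_+)<(l+1)/n<K_N(u_-)$, so that $\widehat u\in[u_-,u_+]$. Consequently
$$\frac{K_N(u_+)}{R_N(u_-)}\le\widehat\theta_N(\widehat u)\le\frac{K_N(u_-)}{R_N(u_+)} .$$
By (2), the two bounds equal $\theta(u_-)+O(C\psi)$ and $\theta(u_+)+O(C\psi)$ respectively. By $\mathcal S(\rho)$, $\theta(u_\pm)=\theta+O(\psi)$. ∎

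For instance, when $\rho=1$, the best rate is $N^{-1/4}$ under the second moment assumption of [3], and $N^{-1/3}$ in the monotone class.

## 6 Concluding remarks

The estimator of [3] is rate optimal in every class considered here. The quadratic trajectory length is intrinsic under a second moment assumption, and it falls to a linear length for monotone chains with a positive index. Some questions are not settled by these results.

- The constant $3$ is sharp for the index at a given level, in the worst case over $\theta$. We have not found the best bound on $v$ for a prescribed $\theta$, nor the minimax constant for the limit $\theta$ itself.
- The level in Theorem 6 depends on $\rho$ and on the class. Adaptation to these is not addressed.
- The lower bounds apply to any larger class of Harris chains. The upper bounds use a known atom, and their counterparts for approximate regeneration blocks remain to be studied.

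## References

1. von Bahr, B., Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, **36**, 299-303.
2. Berghaus, B., Bücher, A. (2018). Weak convergence of a pseudo maximum likelihood estimator for the extremal index. *Ann. Statist.*, **46**, 2307-2335.
3. Bertail, P., Clémençon, S. (2006). Regeneration-based statistics for Harris recurrent Markov chains. In *Dependence in Probability and Statistics*, Lecture Notes in Statist., **187**. Springer.
4. Bertail, P., Clémençon, S., Tressou, J. (2009). Extreme values statistics for Markov chains via the (pseudo-) regenerative method. *Extremes*, **12**, 327-360.
5. Daley, D.J. (1968). Stochastically monotone Markov chains. *Z. Wahrsch. Verw. Gebiete*, **10**, 305-317.
6. Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.*, **44**, 2695-2725.
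7. Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, **1**, 175-194.
8. Hall, P., Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, **12**, 1079-1084.
9. Hsing, T. (1991). Estimating the parameters of rare events. *Stoch. Process. Appl.*, **37**, 117-139.
10. Kulik, R., Soulier, P., Wintenberger, O. (2019). The tail empirical process of regularly varying functions of geometrically ergodic Markov chains. *Stoch. Process. Appl.*, **129**, 4209-4238.
11. Meyn, S.P., Tweedie, R.L. (1993). *Markov Chains and Stochastic Stability*. Springer.
12. Miclo, L. (1999). An example of application of discrete Hardy's inequalities. *Markov Process. Related Fields*, **5**, 319-330.
13. Muckenhoupt, B. (1972). Hardy's inequality with weights. *Studia Math.*, **44**, 31-38.
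14. Robert, C.Y., Segers, J., Ferro, C.A.T. (2009). A sliding blocks estimator for the extremal index. *Electron. J. Statist.*, **3**, 993-1020.
15. Roberts, G.O., Rosenthal, J.S., Segers, J., Sousa, B. (2006). Extremal indices, geometric ergodicity of Markov chains, and MCMC. *Extremes*, **9**, 213-229.
16. Rootzén, H. (1988). Maxima and exceedances of stationary Markov chains. *Adv. Appl. Probab.*, **20**, 371-390.
17. Smith, R.L. (1988). A counterexample concerning the extremal index. *Adv. Appl. Probab.*, **20**, 681-683.
18. Talenti, G. (1976). Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, **3**, 697-718.
19. Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.
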